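\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\bsig}{{\boldsymbol{\sigma}}}
\newcommand{\btau}{{\boldsymbol{\tau}}}
\DeclareMathOperator{\tr}{tr}

\title{A Mean-One Proof of Free Energy Subadditivity\\
for Symmetric Random Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H_1,H_2$ be independent continuous random Hamiltonians on a compact
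homogeneous space with its invariant probability measure, and let the law of
$H_1$ be invariant. Sellke proved that the expected free energy of $H_1+H_2$
is at most the sum of those of $H_1$ and $H_2$, all three being assumed
finite. We give a shorter and more elementary proof, by observing that the
ratio of partition functions $Z(H_1+H_2)/(Z(H_1)Z(H_2))$ has mean exactly
one. The argument uses only Tonelli's theorem and $\log x\le x-1$. It needs
neither the uniqueness of invariant measures nor any conditioning. Combined
with the Golden--Thompson inequality, the same ratio gives short proofs of
Sellke's finite-dimensional quantum theorem and of its applications to the
SYK model and the quantum SK model with Gaussian transverse field.
\end{abstract}

\section{A Short Proof of Subadditivity}

The Hamiltonian of a disordered system is often a sum of independent
interactions, each easier to study than the whole. A theorem of Sellke
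\cite{sellke} bounds the expected free energy of the sum by those of its
parts, provided one part is symmetric in law. This note derives that theorem
from an exact identity.

We first fix notation. Let a compact group $\cG$ act continuously and
transitively on a compact metric space $\Sigma$, and let $\mu$ be a
$\cG$-invariant Borel probability measure on $\Sigma$. A random Hamiltonian is
a random element $H$ of $C(\Sigma)$. If $H$ has law $\cL$, its partition
function and expected free energy are
\[
    Z(H)=\int e^{H(\bsig)}\mu(\de\bsig),
    \qquad
    F(\cL)=\E[\log Z(H)].
\]
As in \cite{sellke}, all expected free energies are assumed finite. Write
$H^g(\bsig)=H(g\bsig)$, and call $\cL$ \emph{$\cG$-invariant} if $H^g\sim\cL$
for all $g\in\cG$. Throughout, $H_1\sim\cL_1$ and $H_2\sim\cL_2$ are
independent, and $\cL_1+\cL_2$ is the law of $H_1+H_2$.

\begin{theorem}[{\cite[Theorem 1.1]{sellke}}]
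\label{thm:main}
In this setting, if $\cL_1$ is $\cG$-invariant, then for every $\cL_2$,
\begin{equation}
\label{eq:main}
    F(\cL_1+\cL_2)\le F(\cL_1)+F(\cL_2).
\end{equation}
\end{theorem}

\begin{proof}
Let $p_i=e^{H_i}/Z(H_i)$, so that $\int p_i\,\de\mu=1$, and let
\[
    R=\frac{Z(H_1+H_2)}{Z(H_1)Z(H_2)}=\int p_1p_2\,\de\mu.
\]
Given $\bsig,\btau\in\Sigma$, choose $g$ with $g\bsig=\btau$. Since $g$
preserves $\mu$, replacing $H_1$ by $H_1^g$ leaves $Z(H_1)$ unchanged and
turns $p_1(\bsig)$ into $p_1(\btau)$. It also preserves the law of
$(H_1,H_2)$, so
\begin{equation}
\label{eq:move}
    \E[p_1(\bsig)p_2(\bsig)]=\E[p_1(\btau)p_2(\bsig)].
\end{equation}
Integrating both sides against $\mu(\de\bsig)\mu(\de\btau)$ gives $\E[R]=1$.
Hence $\E[\log R]\le\E[R-1]=0$, which is \eqref{eq:main}.
\end{proof}

The integration is an instance of Tonelli's theorem, as
$(H,\bsig)\mapsto e^{H(\bsig)}/Z(H)$ is positive and continuous. In particular
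no exponential moments are required.

The proof in \cite{sellke} is the only earlier one we know, and is itself
short. It forms the mean of the random Gibbs measure of $H_1$, checks that this
is an invariant probability measure, and identifies it with $\mu$ by the
uniqueness theorem for invariant measures on homogeneous spaces
\cite[Theorem 6.2]{diestel}. It then rewrites the free energy relative to the
Gibbs measure and applies Jensen's inequality conditionally on $H_2$. Both
proofs rest on Sellke's observation that the Gibbs weights of $H_1$ favor no
state on average. We make two changes. Comparing these weights at two points
removes the mean measure and the uniqueness theorem. Normalizing \emph{both}
Hamiltonians removes the conditioning, and leaves a numerical inequality for a
single random variable. Neither Haar measure nor the topology of $\cG$ is used,
and the topology of $\Sigma$ serves only to make everything finite and
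measurable.

The identity $\E[R]=1$ also says more than \eqref{eq:main}. It shows that
\[
    F(\cL_1)+F(\cL_2)-F(\cL_1+\cL_2)=\E[R-1-\log R],
\]
so equality holds in \eqref{eq:main} exactly when $Z(H_1+H_2)=Z(H_1)Z(H_2)$
almost surely. Moreover Markov's inequality gives, for all $t\ge0$,
\begin{equation}
\label{eq:tail}
    \mathbb{P}\big[\log Z(H_1+H_2)\ge\log Z(H_1)+\log Z(H_2)+t\big]\le e^{-t}.
\end{equation}

\begin{remark}
The devices used above are classical. Equation \eqref{eq:move} adapts the
familiar proof that $\E[X_1/(X_1+\dots+X_n)]=1/n$ for positive exchangeable
variables. Mean-one statistics of this kind are used to test group invariance,
see e.g.\ \cite{koning}. Passing from $\E[R]\le1$ to $\E[\log R]\le0$ is the
standard way to certify that a portfolio is log-optimal
\cite[Section 16.2]{cover}.

Symmetry has also led to other comparisons of partition functions. Junk
\cite{junk} compares polymer partition functions in concave order, with the
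environment fixed and the reference measure varying. For centered Gaussian
Hamiltonians on a finite set, Boursier, Chen, Ho, Issa and Mourrat
\cite[Proposition 5.5]{bchim} prove that the expected free energy is concave on
the covariances invariant under a transitive group. This strengthens
\eqref{eq:main} for two such Hamiltonians with proportional covariances. Their
proof uses a matrix Brascamp--Lieb inequality.
\end{remark}

\section{Examples}

We illustrate the identity $\E[R]=1$ on the cube, and then compute $\E[R]$
when there is no symmetry. Many further models covered by
Theorem~\ref{thm:main} can be found in \cite[Section 2]{sellke}.

\subsection{Spin Glasses and Random Fields}

Let $\mu$ be uniform on $\{-1,1\}^N$ and let
$H_1(\bsig)=\sum_{S\subseteq[N]}J_S\prod_{i\in S}\sigma_i$, where the $J_S$ are
independent, symmetric and integrable. Spin flips act transitively and only
change signs of the $J_S$, so \eqref{eq:main} and \eqref{eq:tail} hold. For a
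random field $H_1(\bsig)=\sum_ih_i\sigma_i$ and a deterministic interaction
$H_2$, the identity reads
\[
    \E\left[\frac{Z(H_1+H_2)}{\prod_i\cosh(h_i)}\right]=Z(H_2).
\]
Here it can be checked by hand, since
$p_1(\bsig)=\prod_i(1+\sigma_i\tanh h_i)$ has mean one.

\subsection{Hamiltonians without Symmetry}

Now let $\mu$ be any Borel probability measure on $\Sigma$, with no group
action, and put $m_i(\bsig)=\E[p_i(\bsig)]$.

\begin{proposition}
For all $\cL_1,\cL_2$,
\begin{equation}
\label{eq:general}
    F(\cL_1+\cL_2)\le F(\cL_1)+F(\cL_2)+\log\int m_1m_2\,\de\mu.
\end{equation}
A given $\cL_1$ satisfies \eqref{eq:main} for every $\cL_2$ if and only if
$m_1=1$ $\mu$-almost everywhere.
\end{proposition}

\begin{proof}
Independence gives $\E[R]=\int m_1m_2\,\de\mu$, so \eqref{eq:general} is the
bound $\E[\log R]\le\log\E[R]$. Since $\int m_2\,\de\mu=1$, the condition
$m_1=1$ is sufficient. For the converse, take $H_2=tf$ with $f\in C(\Sigma)$
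deterministic. By Jensen's inequality and then \eqref{eq:main},
\[
    t\int fm_1\,\de\mu
    \le\E\log\int e^{tf}p_1\,\de\mu
    \le\log\int e^{tf}\de\mu
    =t\int f\,\de\mu+O(t^2).
\]
Letting $t\to0$ from both sides gives $\int fm_1\,\de\mu=\int f\,\de\mu$. As
$f$ is arbitrary, $m_1=1$ almost everywhere.
\end{proof}

For deterministic Hamiltonians \eqref{eq:general} is an equality. If also
$H_1=H_2$, its last term is $\log\int p_1^2\,\de\mu$, which is positive unless
$H_1$ is almost everywhere constant. This includes the two-point counterexample
in \cite[Section 1]{sellke}.

\section{Extension to Quantum Hamiltonians}

The ratio $R$ also shortens the quantum arguments of \cite{sellke}. Let $\tr$
be the trace on $N\times N$ matrices, normalized so that $\tr(I)=1$. For a
random Hermitian matrix $M$ with law $\cM$, set $Z(M)=\tr(e^M)$ and
$F(\cM)=\E[\log Z(M)]$, again assumed finite. Let $M_1\sim\cM_1$ and
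$M_2\sim\cM_2$ be independent, let $\cM_1+\cM_2$ be the law of their sum, and
put $\rho_i=e^{M_i}/Z(M_i)$. These matrices are bounded, being positive with
$\tr(\rho_i)=1$.

In this section we rely, as \cite{sellke} does, on the Golden--Thompson
inequality \cite{golden,thompson}. It states that
$\tr(e^{A+B})\le\tr(e^Ae^B)$ for all Hermitian $A,B$.

\begin{theorem}
\label{thm:quantum}
If $\E[\rho_1]=I$, then $F(\cM_1+\cM_2)\le F(\cM_1)+F(\cM_2)$ for every
$\cM_2$. The hypothesis holds if there is a compact group $\cG\subseteq U(N)$,
with Haar probability measure $\de g$, such that $gM_1g^{-1}\sim\cM_1$ for all
$g\in\cG$ and $\int ge^{M_1}g^{-1}\,\de g=\tr(e^{M_1})I$ almost surely.
\end{theorem}

\begin{proof}
Let $R=Z(M_1+M_2)/(Z(M_1)Z(M_2))$. Golden--Thompson says that
$R\le\tr(\rho_1\rho_2)$. By independence
$\E[R]\le\tr(\E[\rho_1]\E[\rho_2])=1$, and so $\E[\log R]\le0$. For the second
claim, integrate $\E[\rho_1]=\E[g\rho_1g^{-1}]$ over $g$.
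\end{proof}

The case of a compact group is \cite[Theorem 3.1]{sellke}, with invariance
meaning invariance under conjugation as in the proof given there.

\subsection{Application to the Quantum SK and SYK Models}

The two models can be treated together, with no averaging over a group. In each
case we specify a set $\mathcal U$ of unitaries and a family of Hermitian
\emph{monomials}.
\begin{enumerate}
\item[(a)] On $(\mathbb C^2)^{\otimes m}$, let $\mathcal U$ consist of the
single-site Pauli matrices $\sigma_j^x,\sigma_j^y,\sigma_j^z$. The monomials
are the $m$-fold tensor products of $I_2,\sigma^x,\sigma^y,\sigma^z$.
\item[(b)] Let $\mathcal U=\{\chi_1,\dots,\chi_n\}$ consist of pairwise
anticommuting Hermitian matrices with $\chi_j^2=I$. The monomials are
$i^{q/2}\chi_{j_1}\cdots\chi_{j_q}$ with $j_1<\dots<j_q$ and $q\ge0$ even.
\end{enumerate}

\begin{corollary}
In either case, let $M_1=\sum_aJ_aP_a$ be a finite sum in which the $P_a$ are
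fixed monomials and the $J_a$ are independent, symmetric and integrable real
variables. Then $F(\cM_1+\cM_2)\le F(\cM_1)+F(\cM_2)$ for every $\cM_2$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:quantum} it is enough to show that $D=\E[\rho_1]-I$
vanishes. The monomials span a unital algebra, so $D$ lies in their span. Each
$u\in\mathcal U$ commutes or anticommutes with each monomial. Conjugation by
$u$ therefore only changes signs of the $J_a$, and so $uDu^{-1}=D$.

Every monomial $P\ne I$ anticommutes with some $u\in\mathcal U$. In (a), take a
different Pauli matrix at a site where $P$ is nontrivial. In (b), take any
$\chi_j$ occurring in $P$. Conjugating by this $u$ gives $\tr(PD)=-\tr(PD)$.
Since also $\tr(D)=0$, the matrix $D$ is orthogonal to every monomial. Hence
$D=0$.
\end{proof}

For centered Gaussian $J_a$, independent summation adds variances, so the
expected free energy is subadditive in the vector of variances. Case (a) with
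the monomials $\sigma_j^z\sigma_k^z$ and $\sigma_j^x$ covers the quantum SK
model with Gaussian transverse field, and case (b) with fixed $q$ covers the
SYK model. This recovers \cite[Corollaries 3.2 and 3.3]{sellke}.

\end{document}
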